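# Robust explanations in interval-based possibilistic networks: tight hardness of approximation on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the degrees of a possibilistic network are only known to lie in intervals, the *guaranteed plausibility* of an explanation is its lowest posterior degree over the compatible networks. Let $\rho^*$ be the best guaranteed plausibility. In min-based networks, polynomially many standard MPE queries attain $\rho^*$. In product-based networks, one query attains $(\rho^*)^2$, by the midpoint rule of robust optimisation. Our main result is that this exponent is optimal even on directed trees, where standard inference is polynomial. Unless NP has quasi-polynomial-time algorithms, no quasi-polynomial-time algorithm attains $(\rho^*)^{2-\eta}$ for a fixed $\eta>0$. The trees have unbounded domains and use only the intervals $[0,0]$, $[1,1]$ and $[1/2,1]$. On Boolean networks with unrestricted graphs, even a SAT oracle cannot improve the exponent unless the polynomial hierarchy collapses. On those networks, deciding whether some MAP answer is common to all compatible networks is $\Sigma_3^p$-complete, for both scales.

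## I. INTRODUCTION

Possibilistic networks are meant for uncertain information that is too poor to support precise probabilities. Benferhat, Levray and Tabia [1], [2] showed that they also have a simple computational theory. The decision problems for the most plausible explanation (MPE) and for the maximum a posteriori assignment (MAP) are NP-complete, on both the min-based and the product-based scale, and neither query requires conditioning. The conclusion of [1] points to the interval-based setting [3], where the degrees themselves are imprecise.

The main question there is whether imprecision can be handled at the price of standard inference. In probability theory it cannot unless P = NP, since inference in credal networks is NP-hard on trees [4]. We study this question for *robust MPE*, the search for an explanation whose posterior degree is as high as possible in the worst compatible network.

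In logarithmic scale, product-based robust MPE is a min–max regret problem with interval costs [5]. Such problems are known to be NP-hard for shortest paths [6] and $\Sigma_2^p$-complete for knapsack [7]. Kasperski and Zieliński [8] showed in 2006 that solving the midpoint instance always approximates the optimal regret within a factor of 2. We are not aware of a matching hardness result for any problem whose precise version is polynomial.

We prove such a result for product-based trees with unbounded domains, assuming that NP has no quasi-polynomial-time algorithms (Theorem 3). On these trees, one standard query already gives the best exponent that an efficient algorithm can guarantee. It follows, under the same assumption, that the factor 2 of [8] cannot be improved in general. On the same trees the min-based problem is solvable exactly in polynomial time, so intervals separate the two scales.

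Section II gives the background. Section III presents the two positive results, which adapt [8] and [9] to normalised tables. Section IV proves the main theorem. Section V treats Boolean networks with unrestricted graphs, including MAP queries.

## II. BACKGROUND ON POSSIBILISTIC NETWORKS AND INTERVALS

A *standard network* consists of a directed acyclic graph over finite variables and an explicit table for each variable. A table has one *row* for each instantiation of the parents, and a row has one *entry* for each value of the variable. Each entry $a$ carries a degree $\theta_a\in[0,1]$, and every row has maximum 1.

A world $\omega$ instantiates all variables. It uses one entry from each table, and $A(\omega)$ denotes the set of these entries. Its degree is

$$\pi_\theta(\omega)=\min_{a\in A(\omega)}\theta_a\quad\text{(min-based)},\qquad \pi_\theta(\omega)=\prod_{a\in A(\omega)}\theta_a\quad\text{(product-based)}.$$

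An *explanation* of the evidence $e$ is a world that agrees with $e$. The largest degree of an explanation is $\Pi_\theta(e)$, and a standard MPE query returns an explanation of that degree.

Under product-based conditioning, the posterior degree $\pi_\theta(\omega\mid e)$ of an explanation is $\pi_\theta(\omega)/\Pi_\theta(e)$. Under min-based conditioning it is 1 if $\pi_\theta(\omega)=\Pi_\theta(e)$, and $\pi_\theta(\omega)$ otherwise.

An *interval-based network* [3] gives each entry an interval $[l_a,u_a]$ with rational endpoints. A standard network $\theta$ on the same graph is *compatible* with it if $l_a\le\theta_a\le u_a$ for all $a$. We adopt three conventions.

- Every row has an entry with $u_a=1$. If there is only one, we set $l_a=1$, which does not change the compatible networks.
- Each interval is $[0,0]$ or has $l_a>0$. The *possible* worlds, those of positive degree, are then the same in all compatible networks.
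- The evidence has a possible explanation.

To *lower* a set of entries is to give them their lower bounds and to give all other entries their upper bounds. By the first convention, lowering at most one entry per row yields a compatible network.

Standard queries can also optimise over unnormalised tables with values in $[0,1]$. To do so, replace every table by ones. Then give each variable and its parents a common observed Boolean child, whose observed value carries the original table and whose other value has degree 1. This increases the treewidth of the moral graph by at most one.

## III. ROBUST INFERENCE WITH STANDARD QUERIES

### A. Definition of the problem

As in [10], we condition each compatible network separately.

**Definition 1.** The *guaranteed plausibility* of an explanation $\omega$ is
$$\rho(\omega)=\inf_{\theta\text{ compatible}}\pi_\theta(\omega\mid e).$$
*Robust MPE* asks for an explanation attaining $\rho^*=\max_\omega\rho(\omega)$. An algorithm has *exponent* $c$ if it always returns an explanation with $\rho(\omega)\ge(\rho^*)^c$.

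In contrast with the standard setting, conditioning cannot be dropped.

**Example 1.** Let $X$ be a Boolean root with both degrees 1, and let $o$ be the observed value of its Boolean child. Take $\pi(o\mid x)\in[1/4,1]$, $\pi(o\mid\neg x)=1/3$ and $\pi(\neg o\mid\cdot)=1$. The worst joint degrees are $1/4$ for $x$ and $1/3$ for $\neg x$, which favours $\neg x$. Product-based conditioning gives $\rho(x)=3/4$ and $\rho(\neg x)=1/3$, which favours $x$.

### B. Min-based networks

The next argument follows Averbakh's treatment of bottleneck problems [9].

**Theorem 1.** *In a min-based network with $m$ entries, robust MPE is solved exactly by $m+1$ standard MPE queries. It takes polynomial time when the moral graph has bounded treewidth, whatever the domain sizes.*

*Proof.* Let $\theta^a$ be obtained by lowering the single entry $a$. Call $a$ *exposed* if $\Pi_{\theta^a}(e)>l_a$. One query decides this. Put $g_a=l_a$ if $a$ is exposed, and $g_a=1$ otherwise. We claim that
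$$\rho(\omega)=\min_{a\in A(\omega)}g_a ,$$
so that one more query finds an optimal explanation.

If $a\in A(\omega)$ is exposed, then $\pi_{\theta^a}(\omega)\le l_a<\Pi_{\theta^a}(e)$. Hence $\rho(\omega)\le g_a$.

Conversely, suppose that $\pi_\theta(\omega\mid e)<1$, and choose $a\in A(\omega)$ with $\theta_a=\pi_\theta(\omega)$. Some explanation $\omega'$ has $\pi_\theta(\omega')>\theta_a$, so it does not use $a$. Therefore $\pi_{\theta^a}(\omega')\ge\pi_\theta(\omega')>l_a$, and $a$ is exposed. It follows that $\pi_\theta(\omega\mid e)=\theta_a\ge g_a$. ∎

### C. Product-based networks

Logarithms are in base 2. Write $R(\omega)=-\log\rho(\omega)$ and $R^*=-\log\rho^*$. For possible explanations $\omega$ and $\omega'$, put

$$r(\omega,\omega')=\sum_{a\in A(\omega')\setminus A(\omega)}\log u_a-\sum_{a\in A(\omega)\setminus A(\omega')}\log l_a. \tag{1}$$

**Lemma 1.** *For a possible explanation $\omega$, we have $R(\omega)=\max_{\omega'}r(\omega,\omega')$, where $\omega'$ ranges over the possible explanations. The infimum defining $\rho(\omega)$ is attained by lowering $A(\omega)$.*

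*Proof.* The inverse of $\pi_\theta(\omega\mid e)$ is $\max_{\omega'}\pi_\theta(\omega')/\pi_\theta(\omega)$. Shared entries cancel, so each ratio is at most $2^{r(\omega,\omega')}$. Lowering $A(\omega)$ gives equality for every $\omega'$. ∎

**Theorem 2** (midpoint rule, after [8]). *Let $\omega_0$ be a most plausible explanation for the product-based tables with degrees $l_au_a$. Then $\rho(\omega_0)\ge(\rho^*)^2$.*

*Proof.* Define
$$\mu(\omega)=-\tfrac12\sum_{a\in A(\omega)}\log(l_au_a),\qquad \delta(\omega,\omega')=\tfrac12\sum_{a\in A(\omega)\triangle A(\omega')}\log(u_a/l_a).$$
Then $r(\omega,\omega')=\mu(\omega)-\mu(\omega')+\delta(\omega,\omega')$. Since $\delta$ is a pseudometric, $r$ satisfies the triangle inequality.

Let $\omega^*$ be optimal. As $\omega_0$ minimises $\mu$, we have $r(\omega_0,\omega^*)\le r(\omega^*,\omega_0)\le R^*$. Hence $r(\omega_0,\omega')\le r(\omega_0,\omega^*)+r(\omega^*,\omega')\le2R^*$ for every $\omega'$. ∎

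## IV. ROBUST MPE QUERYING PRODUCT-BASED TREES

### A. Statement of the result

Quasi-polynomial time means time $2^{(\log n)^{O(1)}}$ on inputs of size $n$, and QP is the class of problems decidable in that time. In a directed tree, every node has at most one parent.

**Theorem 3.** *Fix $\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial-time algorithm for product-based robust MPE has exponent $2-\eta$. This holds for directed trees with unbounded domains, evidence on leaves only, and intervals among $[0,0]$, $[1,1]$ and $[1/2,1]$.*

The reduction passes through a problem on automata. A *layered automaton* of length $N$ has states arranged in layers $0,\dots,N$, and transitions between consecutive layers labelled by symbols. It accepts a word if that word labels a path from layer 0 to an accepting state of layer $N$. We write $\operatorname{agr}(w,y)$ for the fraction of positions at which two words agree.

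**Proposition 1.** *Fix a rational $\varepsilon\in(0,1)$. Given a 3CNF formula $\Psi$, one can construct in quasi-polynomial time a layered automaton, over an alphabet $\{0,1\}^b$ of quasi-polynomial size, such that:*

1. *if $\Psi$ is unsatisfiable, the automaton accepts every word of its length;*
2. *if $\Psi$ is satisfiable, some word $w^*$ has $\operatorname{agr}(w^*,y)\le\varepsilon$ for every accepted word $y$.*

The usual reduction to automaton universality only produces a rejected word. Here the word must remain rejected after almost all of its symbols are changed. We let $w^*$ encode a satisfying assignment. The automaton then certifies that no encoded assignment close to its input is satisfying, although it has too little memory to store even one assignment.

The construction uses familiar ingredients: Johnson-type counting, level-by-level list decoding of tensor codes [11], and evaluation of a low-degree extension on a stream [12]. Recursive decoding of noisy streams also appears in [13]. We prove everything we need about them.

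### B. From 3SAT to layered automata

We may assume that $\Psi$ has $n=2^D$ variables, with $D\ge1$, named by the points of $\{0,1\}^D$. We also assume that it has at least one clause and no repeated clause, and that each clause has three literals, not necessarily distinct. Put
$$K=\lfloor D/\varepsilon\rfloor+1,\qquad k=2K^2,\qquad N=k^D.$$
Let $F$ be the field with $2^b$ elements, where $b$ is the least integer such that
$$2^b>4DN(2Kk)^3. \tag{2}$$
The alphabet is $F$, identified with $\{0,1\}^b$. Fix a set $S\subseteq F$ of size $k$.

*1) Weighted lists.* A *list* on a finite $F$-vector space $V$ is a function $p:V\to[0,1]$ of total weight at most 1 whose support has fewer than $2K$ elements. Given lists $(p_s)_{s\in S}$ on $V$, their *merge* is the function on $V^2$ defined by

$$M(v,v')=\max\Bigl\{0,\ \frac1k\sum_{s\in S}p_s(v+sv')-\frac1K\Bigr\}. \tag{3}$$

We regard the pair $(v,v')$ as the line $s\mapsto v+sv'$.

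**Lemma 2.** *The merge is a list on $V^2$. If $M(v,v')>0$, then $p_s(v+sv')>0$ for at least two values of $s$.*

*Proof.* Take $t$ distinct pairs in the support of $M$, with $1\le t\le2K$. Two distinct pairs give the same point for at most one $s$. If $c\ge1$ of the pairs give the same point at $s$, its weight is counted $c-1\le\binom c2$ extra times. The $t$ pairs therefore have total weight at most
$$1+\frac{t(t-1)}{2k}-\frac tK<1-\frac t{2K}.$$
This rules out $t=2K$, so the support has fewer than $2K$ elements. Applying the bound to the whole support shows that the total weight is at most 1.

The last assertion holds because a single $s$ contributes at most $1/k<1/K$ in (3). ∎

*2) Exact lists.* Index the positions of a word $w\in F^N$ by $S^D$. A *block of level $\ell$* is a set of positions obtained by fixing the last $D-\ell$ coordinates. For $\ell\ge1$ it has $k$ children of level $\ell-1$, one for each value $s\in S$ of coordinate $\ell$. We order the positions so that every block is contiguous. There are at most $2N$ blocks.

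Let $P_\ell$ be the space of multilinear polynomials over $F$ in $Z_1,\dots,Z_\ell$. A polynomial $f\in P_\ell$ defines a word on any block $\beta$ of level $\ell$, namely its values on $S^\ell$. Let $\operatorname{agr}_\beta(f,w)$ be the agreement of this word with $w$ on $\beta$. Writing $f=g+Z_\ell g'$ with $g,g'\in P_{\ell-1}$, its restriction to child $s$ is $g+sg'$.

We attach an *exact list* $p_\beta$ on $P_\ell$ to each block.

- At level 0, it gives weight 1 to the symbol of $w$ at that position.
- At level $\ell\ge1$, it is the merge of the children's lists, with $(g,g')$ identified with $g+Z_\ell g'$.

*3) Sketched lists.* The polynomials in the exact lists are too long to store, so the automaton keeps only a few of their values. Fix points $z^0,\dots,z^{6K}\in F^D$. The *sketch* of $f\in P_\ell$ is
$$h_\ell(f)=\bigl(f(z^j_1,\dots,z^j_\ell)\bigr)_{j=0,\dots,6K}.$$
This map is linear. If we define $\operatorname{fold}_\ell(v,v')=(v_j+z^j_\ell v'_j)_j$, then

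$$h_\ell(g+Z_\ell g')=\operatorname{fold}_\ell\bigl(h_{\ell-1}(g),h_{\ell-1}(g')\bigr). \tag{4}$$

The *image* of a list under a map gives each point the total weight of its preimages. It is again a list. We attach a *sketched list* $\tilde p_\beta$ on $F^{6K+1}$ to each block.

- At level 0, it gives weight 1 to $(\sigma,\dots,\sigma)$, where $\sigma$ is the symbol of $w$ at that position.
- At level $\ell\ge1$, it is the image under $\operatorname{fold}_\ell$ of the merge of the children's sketched lists.

The next lemma shows that no choice of points can hide a polynomial that agrees substantially with $w$.

**Lemma 3.** *For every choice of points, every block $\beta$ of level $\ell$ and every $f\in P_\ell$,*
$$\tilde p_\beta(h_\ell(f))\ge\operatorname{agr}_\beta(f,w)-\ell/K.$$

*Proof.* The claim is immediate at level 0. For $\ell\ge1$, write $f=g+Z_\ell g'$ and let $\beta_s$ be the children of $\beta$. By (3), (4) and linearity,
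$$\tilde p_\beta(h_\ell(f))\ge\frac1k\sum_{s\in S}\tilde p_{\beta_s}\bigl(h_{\ell-1}(g+sg')\bigr)-\frac1K .$$
Apply the induction hypothesis to each term. The agreements on the children average to the agreement on $\beta$. ∎

Conversely, one well-chosen point prevents the sketches from creating spurious candidates.

**Lemma 4.** *For every word $w$ there is a point $z^0$ such that, for all $z^1,\dots,z^{6K}$ and every block $\beta$ of level $\ell$, the list $\tilde p_\beta$ is the image of $p_\beta$ under $h_\ell$.*

*Proof.* The exact lists depend only on $w$. Consider all nonzero polynomials of the following two forms:

- (i) $f-f'$, where $f$ and $f'$ lie in the support of the same exact list;
- (ii) $(s'-s'')f+(s''-s)f'+(s-s')f''$, where $s,s',s''$ index three distinct children of a block, and $f,f',f''$ lie in the supports of their respective exact lists.

There are at most $2N\bigl((2K)^2+(2Kk)^3\bigr)\le4N(2Kk)^3$ of them. Each has total degree at most $D$, so by the Schwartz–Zippel lemma it vanishes on at most a fraction $D/2^b$ of $F^D$. By (2), some point $z^0$ is a root of none of them.

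We use induction on the level, the case $\ell=0$ being immediate. Let $p_s$ and $\tilde p_s$ be the lists of the children of $\beta$, let $M$ and $\tilde M$ be their merges, and write $h=h_{\ell-1}$. By (i), $h$ is injective on the support of each $p_s$.

Take a pair $(v,v')$ for which the set $I=\{s:\tilde p_s(v+sv')>0\}$ has at least two elements. For $s\in I$, let $f_s$ be the unique polynomial in the support of $p_s$ with $h(f_s)=v+sv'$.

For any three distinct elements of $I$, the corresponding combination (ii) has sketch zero. It therefore vanishes at $z^0$, and so it is the zero polynomial. Hence all the $f_s$ lie on the line through two of them. That is, there is a unique pair $(g,g')$ with $f_s=g+sg'$ for all $s\in I$. Its sketch is $(v,v')$, because two lines that agree at two values of $s$ coincide.

For $s\in I$ we have $p_s(g+sg')=\tilde p_s(v+sv')$, by injectivity. For $s\notin I$ both sides are zero, by the induction hypothesis. Thus $M(g,g')=\tilde M(v,v')$.

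By Lemma 2, this construction applies to every pair in the support of $\tilde M$. It also applies to the sketch of every pair in the support of $M$, and it then returns that same pair, since the two lines share at least two points. So $(h,h)$ is a weight-preserving bijection from the support of $M$ to that of $\tilde M$. Equation (4) completes the induction. ∎

*4) Proof of Proposition 1.* A state of layer 0 specifies a point $z^0\in F^D$ and a sequence of $2K$ clauses of $\Psi$, with repetitions allowed. The points $z^1,\dots,z^{6K}\in\{0,1\}^D$ are the names of the variables occurring in these clauses. From such a state, the automaton reads its input and deterministically computes the sketched list of the top block.

Say that a vector *passes* a selected clause if it has value 1 at the coordinate of some positive literal of that clause, or value 0 at the coordinate of some negative literal. The automaton accepts if no vector in the support of the final list passes all the selected clauses.

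*Size.* At each level, it suffices to store the lists of the completed children of the current block. This makes $O(Dk)$ lists. Each has fewer than $2K$ vectors of $(6K+1)b$ bits, and all weights are multiples of $k^{-D}$. Since $K=O(D)$ and $b=O(D\log K)$, a state takes $D^{O(1)}$ bits, including the initial choice.

By Lemma 2, a merge can be computed by trying the lines through two support points. The automaton can therefore be written out in time $2^{D^{O(1)}}$.

*Unsatisfiable case.* Let $w$ be any word, and choose $z^0$ by Lemma 4. For each $f$ in the support of the top exact list, consider the assignment that makes a variable $z$ true exactly when $f(z)=1$. Select a clause falsified by this assignment. Fewer than $2K$ clauses are selected in this way, and we complete the sequence arbitrarily.

The sketch of $f$ does not pass the clause selected for $f$. By Lemma 4, every vector in the support of the final list is such a sketch. Hence $w$ is accepted.

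*Satisfiable case.* Let $f^*\in P_D$ interpolate a satisfying assignment on $\{0,1\}^D$, and let $w^*$ be its word on $S^D$. Suppose that $\operatorname{agr}(w^*,y)>\varepsilon$. Since $\varepsilon>D/K$, Lemma 3 shows that $h_D(f^*)$ has positive weight in the final list on input $y$, whatever the initial state. This vector passes all the selected clauses, so $y$ is rejected. ∎

### C. From layered automata to interval-based trees

Encode a symbol $\sigma\in\{0,1\}^b$ by its Hadamard codeword $(\langle\sigma,j\rangle\bmod2)_{j\in\{0,1\}^b}$. A word $w$ of length $N$ then becomes a bit string $\operatorname{enc}(w)$ of length $L=N2^b$. We denote its bitwise complement by $\overline{\operatorname{enc}}(w)$.

Distinct Hadamard codewords differ in exactly half of their positions. The Hamming distance $d_H$ therefore satisfies

$$d_H(\operatorname{enc}(w),\operatorname{enc}(y))=\tfrac L2\bigl(1-\operatorname{agr}(w,y)\bigr),\qquad d_H(\operatorname{enc}(w),\overline{\operatorname{enc}}(y))=\tfrac L2\bigl(1+\operatorname{agr}(w,y)\bigr). \tag{5}$$

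**Lemma 5.** *Consider a standard network with degrees in $\{0,1\}$, some evidence, and Boolean nodes $T$ and $B=(B_1,\dots,B_L)$. Let $W\ne\emptyset$ and $Y$ be sets of words. Suppose that the values of $(T,B)$ in possible explanations are exactly*
$$(0,\operatorname{enc}(w))\ \text{ for } w\in W,\qquad (1,\overline{\operatorname{enc}}(y))\ \text{ for } y\in Y.$$
*One can add $2L$ observed Boolean leaves, each with one parent and with intervals $[1,1]$ or $[1/2,1]$, so that in the resulting product-based network:*

1. *if $W\subseteq Y$, then $R^*\ge L$;*
2. *if some $w\in W$ has $\operatorname{agr}(w,y)\le\varepsilon$ for all $y\in Y$, then $R^*\le(1+\varepsilon)L/2$.*

*Proof.* Every new leaf is observed to be true, and its false value always has degree 1. Give each $B_i$ one leaf, whose true value has interval $[1/2,1]$ in both rows. Give $T$ a set of $L$ leaves, whose true value has interval $[1,1]$ if $T=0$ and $[1/2,1]$ if $T=1$.

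All entries used by possible explanations have upper bound 1. Thus (1) counts the imprecise entries used by $\omega$ and not by $\omega'$:
$$r(\omega,\omega')=d_H(B(\omega),B(\omega'))+L\cdot\mathbf 1[T(\omega)=1\text{ and }T(\omega')=0].$$

Every explanation with $T=1$ has $R\ge L$, since $W\neq\emptyset$. If $W\subseteq Y$, every possible explanation with $T=0$ has a competitor whose $B$ is complementary, so it too has $R\ge L$.

In the second case, take a possible explanation with $(T,B)=(0,\operatorname{enc}(w))$. By (5), it has $r\le L/2$ against explanations with $T=0$, and $r\le(1+\varepsilon)L/2$ against those with $T=1$. ∎

*Proof of Theorem 3.* We may assume that $\eta<1$ is rational. Apply Proposition 1 with $\varepsilon=\eta/2$, and delete every transition that lies on no accepting path.

Build a chain $H_1\to\dots\to H_N$. A value of $H_i$ is either a *free symbol* $\sigma\in F$ or a transition from layer $i-1$ to layer $i$. The degrees are as follows.

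- Every value of $H_1$ has degree 1.
- After a free symbol, every free symbol has degree 1.
- After a transition, every transition that starts where it ends has degree 1.
- All other degrees are 0.

Every row contains a 1, because each remaining transition lies on an accepting path.

Next add deterministic Boolean children. The child $T$ of $H_1$ equals 1 exactly when $H_1$ is a transition. Each $H_i$ has $2^b$ children. They spell the Hadamard codeword of $H_i$ if it is a free symbol, and the complemented codeword of its label if it is a transition. Together these children form $B$.

Lemma 5 applies with $W=F^N$ and with $Y$ the language of the automaton. The resulting network is a directed tree of quasi-polynomial size, with the stated intervals and with evidence on leaves. By Proposition 1,

$$\Psi\text{ unsatisfiable}\ \Rightarrow\ R^*\ge L,\qquad \Psi\text{ satisfiable}\ \Rightarrow\ R^*\le(1+\varepsilon)L/2. \tag{6}$$

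Let $\omega$ be the output of an algorithm with exponent $2-\eta$. In the satisfiable case,
$$R(\omega)\le(2-\eta)(1+\eta/2)L/2<L.$$
In the unsatisfiable case, $R(\omega)\ge L$. By Lemma 1, $R(\omega)$ is computed by one standard MPE query on a tree, in time polynomial in the size of the tree. This decides 3SAT in quasi-polynomial time. ∎

**Remark.** The hardness requires neither wide intervals nor tiny plausibilities. Replacing $[1/2,1]$ by $[1-1/L,1]$ multiplies all values of $r$ by the same factor. For $\varepsilon=0.01$ and large $L$, the gap (6) then separates $\rho^*\le0.37$ from $\rho^*\ge0.6$.

## V. COMPLEXITY ANALYSIS IN BOOLEAN NETWORKS

The reductions of [1] suggest answering queries with SAT or weighted MaxSAT solvers. We now show the limits of that approach for robust queries.

The networks in this section have Boolean variables, at most two parents per node, and the three intervals of Theorem 3. As in the binary and Boolean networks of [1], a logical gate is a node whose correct output has degree 1 and whose other output has degree 0.

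### A. Robust MPE queries

**Theorem 4.** *For these networks with the product-based scale, deciding whether $\rho^*\ge t$, for a given rational $t\in(0,1]$, is $\Sigma_2^p$-complete. For fixed $\eta>0$, no polynomial-time algorithm with a SAT oracle has exponent $2-\eta$, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

*Proof.* By Lemma 1, $\rho^*\ge t$ holds exactly when some possible explanation $\omega$ satisfies $2^{r(\omega,\omega')}\le1/t$ for all possible explanations $\omega'$. This gives membership in $\Sigma_2^p$.

For hardness, consider a sentence $\exists x\,\forall y\,\neg\psi(x,y)$ with $x\in\{0,1\}^n$. Again take $\eta<1$ rational and $\varepsilon=\eta/2$. Let $F$ be the smallest field of size $2^b\ge n/\varepsilon$, and let $w(x)$ list the values of $\sum_i x_iZ^{i-1}$ on $F$. Distinct strings $x$ give words of agreement less than $\varepsilon$.

Create roots for $T$, $x$ and $y$, with all degrees 1. Use gates to compute $B$, which is $\operatorname{enc}(w(x))$ if $T=0$ and its complement if $T=1$. Also compute $\neg T\vee\psi(x,y)$, and observe it to be true. Lemma 5 applies with
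$$W=\{w(x):x\in\{0,1\}^n\},\qquad Y=\{w(x):\exists y\ \psi(x,y)\}.$$

If the sentence is false, then $W=Y$ and $R^*\ge L$. If it is true, then $R^*\le(1+\varepsilon)L/2<L$. The construction is polynomial and $R^*$ is an integer, so the threshold $t=2^{1-L}$ proves hardness.

Finally, an algorithm with exponent $2-\eta$ returns an explanation with $R(\omega)<L$ exactly when the sentence is true. One SAT query tests this inequality. ∎

### B. Robust MAP queries

Given query variables $Q$, a *MAP answer* of $\theta$ is an instantiation of $Q$ that extends to a most plausible explanation. When $Q$ contains all unobserved variables, an answer common to all compatible networks exists exactly when $\rho^*=1$. Theorems 1 and 2, with Lemma 1, place that question in $\mathrm P^{\mathrm{NP}}$ for both scales. For general $Q$ it is complete for the third level of the polynomial hierarchy.

**Theorem 5.** *For these networks with either scale, deciding whether some instantiation of $Q$ is a MAP answer of every compatible network is $\Sigma_3^p$-complete.*

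*Proof.* We first show that it suffices to consider compatible networks whose degrees are all interval endpoints. Suppose that, in $\theta$, an explanation $\omega'$ is strictly more plausible than every explanation extending an instantiation $q$ of $Q$.

- For the product scale, give their upper bounds to the entries of $\omega'$ and to the entries equal to 1. Give all other entries their lower bounds. No ratio $\pi(\omega')/\pi(\omega)$ decreases.
- For the min scale, let $\tau<1$ be the largest degree of an explanation extending $q$. Give their upper bounds to the entries above $\tau$, and their lower bounds to the others. Then $\omega'$ stays above $\tau$, and every extension of $q$ stays at most $\tau$.

In both cases the entries equal to 1 are preserved, so the new network is compatible. The question therefore has the following form: there exists $q$ such that, for every compatible endpoint network and every explanation $\omega'$, some explanation extending $q$ is at least as plausible as $\omega'$. This is in $\Sigma_3^p$.

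For hardness, consider a sentence $\exists x\,\forall y\,\exists z\ \psi(x,y,z)$. Create roots $T$, $U$, $x$ and $z$ with all degrees 1, and roots $y_i$ with interval $[1/2,1]$ on both values. Compute $T\vee\psi$ with gates and observe it to be true. Add an observed child of $T$ and $U$. Its observed value has interval $[1/2,1]$ in the two rows with $T=1$, and all its other entries are 1. Let $Q=(T,U,x)$.

An instantiation with $T=1$ is not a common answer. Indeed, lowering its entry in the last table makes the other value of $U$ strictly better.

Now take an instantiation with $T=0$. Every compatible network has a string $y$ whose entries all have degree 1. So if $\forall y\,\exists z\,\psi(x,y,z)$ holds, the instantiation always extends to an explanation of degree 1.

Otherwise, choose $y$ with no witness $z$. Give degree $1/2$ to the values opposite to $y$, and give all other entries their upper bounds. The instantiation then has degree at most $1/2$, while some explanation with $T=1$ has degree 1.

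Hence a common answer exists exactly when the sentence is true. ∎

## VI. CONCLUSIONS

Intervals separate tasks that have the same complexity in standard possibilistic networks. Robust MPE reduces exactly to standard inference on the min-based scale. On the product-based scale, one standard query attains the square of the optimal guaranteed plausibility. This exponent is optimal on trees unless $\mathrm{NP}\subseteq\mathrm{QP}$, and on Boolean networks with a SAT oracle unless the polynomial hierarchy collapses. Deciding the existence of a common MAP answer is $\Sigma_3^p$-complete on both scales.

Theorem 3 leaves two questions open. Its reduction is quasi-polynomial, and we do not know whether the assumption can be weakened to $\mathrm P\ne\mathrm{NP}$. It also uses side branches, which let different values of a chain variable share an imprecise entry. It therefore does not settle the approximation threshold for pure chains, or for min–max regret shortest paths.
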